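# Dwell-Time Feasibility for Planar Multi-Agent Systems With Moving Followers and a Double-Integrator Leader: A Kakeya Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case exponent of the time that one mobile leader needs to bring state information to $Q$ moving followers. The leader is a planar double integrator confined to a sufficiently large fixed disc. The followers move in a bounded region along arbitrary trajectories that the leader can predict, and their acceleration bound is strictly below the leader's. We prove that the worst-case time to intercept them all is $Q^{13/18+o(1)}$. With a communication radius $R\le1/4$, in normalized units, it is $\min\{Q^{13/18},1/R\}$ up to a factor $Q^{o(1)}$. The upper bound uses the three-dimensional Kakeya theorem of Wang and Zahl. It yields a condition on the maximum dwell times under which a continuous-time metric temporal logic (MTL) specification for servicing and recharging is satisfied for all time. A family of periodic follower motions shows that the exponent in this condition cannot be lowered.

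## I. Introduction

Agents without absolute position sensors accumulate estimation error. In the leader-follower scheme of [2], a mobile leader visits them and resets their estimates, so that they need not interrupt their own tasks. Xu, Zegers, Wu, Dixon and Topcu [1] express the resulting *dwell-time conditions* in MTL and synthesize the leader's inputs by mixed-integer programming. Their guarantee, like its extension in [3], assumes that every optimization is feasible. This leaves open which dwell times one leader can sustain.

The question is a traveling salesperson problem with inertia and moving targets. For stationary targets in a square, a speed-limited vehicle needs time $\Theta(Q^{1/2})$ in the worst case [4]. For a double integrator, Savla, Bullo and Frazzoli [5] prove the worst-case upper bound $O(Q^{3/4})$ and the order $Q^{2/3}$ for uniformly random targets. Adler, Gal and Karaman [6] obtain matching worst-case bounds for symmetric dynamics, a class that excludes the double integrator. The results on moving targets in [7], [8] concern algorithms for speed-limited pursuers.

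We show that for arbitrarily moving followers, with acceleration bound below the leader's, the exact exponent is $13/18\approx0.722$. It is smaller than the exponent $3/4$ obtained in [5] for stationary targets.

Motion creates a specific difficulty. Followers may appear crowded at every instant although each crowd disperses at once, leaving the leader no cluster to travel with. In space-time, such trajectories form heavily overlapping tubes. The Kakeya theorem [9] converts this overlap into thin convex bundles that persist. The leader travels with one member of a bundle and intercepts the others as they pass. Either this is efficient or denser bundles exist, and the density cannot increase indefinitely.

Several ideas are borrowed. Small detours from a straight pass are the beads of [5]. The estimate for a random slope follows Kaufman [10]. The term *grain* comes from the Kakeya literature [11], and the greedy extraction of dense convex sets follows [9].

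## II. Background and Problem Formulation

### A. Agent Dynamics

The leader and the followers $i=1,\dots,Q$ have positions $y_0,x_i\in\mathbb R^2$, with
$$\ddot y_0=u_0,\quad \|u_0\|\le U,\qquad \dot x_i=Ax_i+Bu_i+d_i,\quad \|d_i\|\le\bar d_i .$$
Here $U>1$ is fixed, $A\ne0$, and $B$ has full row rank. The leader starts at rest at the origin, which belongs to a charging station $G$. It must stay in a disc $D$ centered at the origin, whose radius is fixed and sufficiently large in terms of $U$.

A trajectory $p$ is *regular* if $\dot p$ is Lipschitz, $\|p\|\le1$ and $\|\ddot p\|\le1$. These bounds fix the units and imply $\|\dot p\|\le2$. A *sortie* is a leader trajectory in $D$ that starts and ends at rest at the origin and has duration $T_0$, a sufficiently large constant depending only on $U$.

### B. Communication, Observer and Error Dynamics

The leader *services* follower $i$ when $\|y_0-x_i\|\le R$ and the follower's channel is on. We take $R\le1/4$. The estimate obeys $\dot{\hat x}_i=A\hat x_i+Bu_i$. It is known to the leader and is set to $x_i$ at time $0$ and at each service.

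Follower $i$ tracks a reference $r_i$, known to the leader, using
$$u_i=B^+(-A\hat x_i+\dot r_i+k_ie_{2,i}),\qquad e_{1,i}=\hat x_i-x_i,\qquad e_{2,i}=r_i-\hat x_i,$$
where $k_i>0$. Thus $\dot e_{2,i}=-k_ie_{2,i}$ between services. The consensus controller of [1] is the case $r_i\equiv x_{\rm g}$.

Fix $V_{\rm T}>0$ and $\eta\ge0$ with $V_{\rm T}+\eta\le R$. By [1, Theorem 1], $\|e_{1,i}\|\le V_{\rm T}$ as long as the time since the last reset is at most
$$\tau_i=\frac1{\|A\|}\ln\Big(1+\frac{\|A\|V_{\rm T}}{\bar d_i}\Big).$$
Number the followers so that $\tau_1\le\dots\le\tau_Q$. Put $b_i=V_{\rm T}/(1-e^{-k_i\tau_i/2})$ and $\bar e_i=\max\{b_i,\|e_{2,i}(0)\|\}$.

**Assumption 1.** At all times, $\|r_i\|+\bar e_i\le1$ and $\|\ddot r_i\|+k_i^2\bar e_i\le1$.

### C. Problem Statement

Let $\mathrm{serv}_i$ hold when follower $i$ is serviced. With $\Box$ (always) and $\Diamond$ (eventually) interpreted in continuous time, set
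$$\phi=\bigwedge_i\Box\Diamond_{[0,\tau_i]}\mathrm{serv}_i\ \wedge\ \Box\Diamond_{[0,T_0]}(y_0\in G)\ \wedge\ \Box(y_0\in D).$$

**Problem 1.** Determine how large $\tau_1,\dots,\tau_Q$ must be for the leader to enforce $\phi$ for all references and disturbances allowed above.

The answer is expressed through $\Psi(i,\eta)=\min\{i^{13/18},1/\eta\}$, where $1/0=\infty$.

## III. Interception Analysis

Two trajectories *meet* if they have the same position at the same time.

**Theorem 1.** For every $U>1$ and $\varepsilon>0$ there is $c>0$ such that, given any $n$ regular trajectories, some sortie meets at least $c\,n^{5/18-\varepsilon}$ of them.

The proof occupies this section. We identify followers with their trajectories.

### A. Normalization and Cells

We use one elementary maneuver. If the leader differs from a follower by $O(\theta^2)$ in position and $O(\theta)$ in velocity, then the spare acceleration $U-1$ lets it join that follower in time $O(\theta)$, staying within distance $O(\theta^2)$. By time reversal, it can also leave the follower and arrive at any such state. We call these maneuvers *transfers*. In particular, a sortie can always meet one follower.

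Suppose that Theorem 1 fails. After discarding followers, we obtain $\gamma>0$ and a sequence of instances with
$$m\to\infty,\qquad S=2^m,\qquad \lambda=S^m,\qquad n=\lceil\lambda^{18/5+\gamma}\rceil,$$
in which no sortie meets $\lambda^{1-\gamma}$ followers.

Write $a\lessapprox b$ for $a\le\lambda^{o(1)}b$. Note that $S\lessapprox1$ and $C^m\lessapprox1$ for every constant $C$. We pass to subsequences finitely often, so that all case distinctions stabilize and all exponents $[a]=\lim\log_\lambda a$ exist.

Multiply times by $\lambda$ and lengths by $\lambda^2$. Accelerations are unchanged and speeds are $O(\lambda)$. Let $[0,\lambda)$ denote an interval in the middle of the sortie. A *window* is a dyadic subinterval of it, and $cI$ is the concentric dilate of $I$. Sets of followers and times are measured by counting measure times Lebesgue measure.

Call $1,S,\dots,S^m$ the *scales*. For each window $I$ whose length is a scale, we partition the followers into *$I$-cells*. For $I=[0,\lambda)$ there is one cell. Otherwise, refine the partition of the parent window, of length $S|I|$, by a grid of mesh $|I|^2$ in position and $|I|$ in velocity at the start of $I$. An $I$-cell is *light* if it has fewer than $|I|$ members.

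For each pair $(p,t)$, record the largest scale at which the cell of $p$, for the window containing $t$, is light. Record $1$ if there is none. Some value $M$ occurs on a set of measure at least $n\lambda/(m+1)$. Call these pairs *marked*. Being marked is constant on windows of length $M$.

If $M>1$, there is $K_0\lessapprox1$ with the following property:

> **(Sparsity)** At any time, at most $K_0M$ marked followers have position in a given square of side $M^2$ and velocity in a given square of side $M$.

Indeed, these followers occupy $O(1)$ grid boxes at each scale that is at least $M$. They therefore lie in at most $C^m$ cells of scale $M$, and these cells are light.

### B. From Local Maneuvers to a Sortie

**Definition 1.** A *plan* with window length $\theta\ge1$ assigns to each follower $p$ (the *guide*) and each window $J$ of length $\theta$ a random offset $f$ on $3J$ and a random set of *designated* followers. The offset satisfies $\|f\|=O(\theta^2)$, $\|\dot f\|=O(\theta)$ and $\|\ddot f\|\le U-1$. The trajectory $p+f$ meets every designated follower during $3J$. The set is empty unless $p$ is marked at some time in $J$. The probabilities $\pi(p,J,q)$ that $q$ is designated satisfy:

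- **(P1)** $\sum_{p,J,q}\pi(p,J,q)\gtrapprox n\lambda$.
- **(P2)** $\sum_p\pi(p,J,q)=O(\theta)$ for all $J,q$.
- **(P3)** For fixed $p,q$, an interval of length $\max\{\theta,M\}$ meets $O(1)$ windows $J$ with $\pi(p,J,q)>0$.

The constants in $O(\cdot)$ depend only on $U$.

**Lemma 1.** If a plan exists, some sortie meets $\gtrapprox\lambda$ followers.

*Proof.* Let $\lambda_*$ be the smallest scale that is at least $S\max\{\theta,M\}$, or $\lambda$ if there is none. Form the tree of windows at scales from $\lambda$ down to $\lambda_*$, and attach the windows of length $\theta$ as leaves.

Choose the root's guide uniformly. For every other internal window $I$, choose its guide uniformly from the $I$-cell containing its parent's guide. Leaves inherit their parent's guide and draw their offsets independently. Every guide is uniformly distributed.

Let $K$ be a large constant. The root is *active*. Among the children of each active window, activate an independent uniformly random residue class modulo $K$.

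The leader follows the root's guide on $K[0,\lambda)$. Proceeding down the tree, modify its trajectory on $KI$ for every active $I$. It transfers from the parent's guide, follows the guide of $I$ on $3I$ (with the offset, if $I$ is a leaf), and transfers back. The intervals $KI$ of active siblings are disjoint, and they lie in an interval on which the parent's guide is being followed. Thus the acceleration never exceeds $U$. Transfers from and to the origin complete a sortie.

Let $N_q$ count the active leaves that designate $q$. Each leaf is active with probability at least $K^{-m-1}$, so (P1) gives $\mathbb E\sum_qN_q\gtrapprox\lambda$.

Condition on $q$ being designated in an active leaf $J$. By (P3), the leaves with the same parent contribute $O(S^2)$ to $N_q$. Every other leaf lies under one of at most $mS$ siblings $I$ of internal ancestors of $J$. Given the guides of those ancestors, each leaf guide under $I$ is uniform on one $I$-cell.

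If that cell is light, none of its members is marked during $I$, because $|I|>M$. It then contributes nothing. Otherwise (P2) bounds its expected contribution by $|I|^{-1}(|I|/\theta)\,O(\theta)=O(1)$.

The conditional expectation of $N_q$ is therefore $\lessapprox1$. The number of distinct designated followers is the sum of $1/N_q$ over all designations. By Jensen's inequality, its expectation is $\gtrapprox\lambda$. ∎

It remains to construct a plan. If $M=1$, take $\theta=1$ and $f=0$, and let each marked guide designate itself. Assume from now on that $M>1$.

### C. Grains and Relative Speeds

**Definition 2.** Let $\theta$ be a window length, let $\rho>0$, and put $\kappa=\rho\theta^2$. A *grain* consists of a window $J$ of length $\theta$, a set of followers, and an orthonormal frame moving at constant velocity. In this frame the followers stay, during $J$, in a rectangle of width $3\theta^2$ and some length $b\ge\theta^2$. The *mass* of the grain is the measure of its marked pairs.

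A *$(\theta,\rho)$-system* is a family of grains such that:

- grains with the same window are disjoint, and the total mass is $\gtrapprox n\lambda$;
- each grain has mass at least $M\kappa b\theta$ and satisfies $\kappa b\ge\lambda^{\gamma/4}$;
- $\kappa\ge\lambda^{3\gamma/4}M^{-4/3}$.

Thus $\rho$ and $\kappa$ are densities per area and per length, in units of $M$ followers. The whole population is a system with
$$\theta=\lambda,\qquad \rho=\lambda^{-o(1)}\,n/(M\lambda^4).\tag{1}$$
Superscripts $\parallel$ and $\perp$ denote the longitudinal and transverse coordinates of a grain. Transverse velocities in a grain are $O(\theta)$.

Given a system, put
$$L=K_0\log\lambda,\qquad \ell=\max\{\theta^2,L/\kappa\},\qquad h=\lfloor M\kappa\ell/4\rfloor .$$
Since $\ell\le b$, each grain can be cut into at most $2b/\ell$ slices of length at most $\ell$. At each time, divide its marked followers in each slice into groups of $h$, in index order. The remainders carry at most half of the mass.

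A *contact* is a triple $(p,q,t)$ with $p\neq q$ in the same group at time $t$. Contacts have measure $\gtrapprox hn\lambda$, and a follower has fewer than $h$ partners at any time.

If $\theta<M$, delete the contacts with $|\dot q^\parallel-\dot p^\parallel|<100M$. By sparsity, each $(p,t)$ loses $O(K_0M(1+\ell/M^2))=o(h)$ partners. Next choose a dyadic $\sigma\ge\theta$ and keep only the contacts with
$$\sigma\le\max\{\theta,|\dot q^\parallel-\dot p^\parallel|\}<2\sigma .$$
For some $\sigma$, their measure is still $\gtrapprox hn\lambda$.

Let $\beta=0$ if $\sigma\ge100\theta$, and $\beta=1000\theta$ otherwise. With $t_J$ the start of $J$, define
$$\varphi_{pq}(t)=q^\parallel(t)-p^\parallel(t)-\beta(t-t_J).$$
If $p,q$ have a contact in $J$, then $\varphi_{pq}$ is monotone on $3J$ with $|\dot\varphi_{pq}|\asymp\sigma$. At contact times, $|\varphi_{pq}|\le1001\ell$. In particular, the pair is in contact for time $O(\min\{\theta,\ell/\sigma\})$ in $J$.

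The next lemma shows that sparsity forces the members of a dense grain to pass one another quickly.

**Lemma 2.**

(a) If $\theta\ge M$, then $\sigma\gtrapprox\rho M^6/\theta$.

(b) If $\theta<M$, then $\sigma\gtrapprox\kappa M^3$ or $\kappa\theta M\lessapprox1$.

(c) If $\theta<M$, then $\sigma\gtrapprox\kappa^{1/2}M^2$.

*Proof.* (a) Some $(p,t)$ has $\gtrapprox h$ partners. Their positions lie in an $O(\ell)\times O(\theta^2)$ rectangle and their velocities in an $O(\sigma)\times O(\theta)$ rectangle. Sparsity gives $M\kappa\ell\lessapprox M\ell\theta^3\sigma/M^6$.

(b) Some $p$ has contacts of measure $\gtrapprox h\theta$ in one window $J$. It therefore has $\gtrapprox M\kappa\ell_1$ distinct partners, where $\ell_1=\ell+\sigma\theta$. They are marked throughout $J$, and $\sigma\ge50M$. Sparsity at time $t_J$ gives
$$\kappa\ell_1\lessapprox(1+\ell_1/M^2)\,\sigma/M.$$
If $\ell_1\ge M^2$, the first alternative follows. Otherwise the second follows from $\ell_1\ge\sigma\theta$.

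(c) If $\ell_1\ge M^2$, use the first alternative and $\kappa M^2\ge1$. Otherwise $\ell<M^2$. Choose $p$ and a window $I$ of length $M$ in which $p$ has contacts of measure $\gtrapprox hM$. A partner's relative velocity changes by at most $2M$ on $I$, so the partner is within $O(\ell)$ of $p$ for time $O(\ell/\sigma)$. Hence there are $\gtrapprox M^2\kappa\sigma$ distinct partners, all marked on $I$.

At the start of $I$, their relative velocities $v$ occupy $O(\sigma^2/M^2)$ squares of side $M$. For each such square, the relative positions lie within $O(M^2)$ of a segment $-[0,M]v$. They therefore occupy $O(\sigma/M)$ squares of side $M^2$. Sparsity gives $M^2\kappa\sigma\lessapprox M(\sigma/M)^3$. ∎

### D. Interception or Crowding

**Lemma 3.**

(a) If $\theta<1$, a plan exists.

(b) Suppose that $\theta\ge1$ and $\rho\sigma\gtrapprox\lambda^\gamma$, and put $W=\lambda^{\gamma/2}/(\rho\sigma)$. Either a plan exists, or there are $\Delta\in[W/\theta,\sqrt W]$ and a set $Z$ of marked pairs, of measure $\gtrapprox n\lambda$, with the following property. For each $(q,t)\in Z$, at least $M\rho\theta\sigma\Delta$ members of the grain of $q$ are, at time $t$, within $O(\Delta\sigma)$ of $q$ longitudinally and $O(\Delta\theta)$ transversely.

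*Proof.* (a) For a contact $(p,q,t)$, the distance between $p$ and $q$ is $O(1)$ at some time within $1$ of $t$. This is immediate if $\ell=\theta^2$. Otherwise Lemma 2(c) gives $\kappa\sigma\gtrapprox\lambda^{9\gamma/8}$, so the longitudinal coordinates agree at a time within $O(L/(\kappa\sigma))=o(1)$ of $t$.

In each unit window, let $p$ select a contact according to the contact measure divided by $h$, and select nothing with the remaining probability. A constant offset meets the selected partner. The lower bound on the contact measure gives (P1), and the bound $h$ on the number of partners gives (P2). We check (P3) at the end.

(b) *Crossings.* Fix $p$ and $J$, and let $\xi$ be uniform in $[-1001\ell,1001\ell]$. A *crossing* is a contact $(p,q,t)$ in $J$ with $\varphi_{pq}(t)=\xi$. Each $q$ has at most one. By a change of variables, the expected counting measure of crossings is comparable to $\sigma/\ell$ times the contact measure.

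Put $H=M\kappa\sigma\theta$. The expected number of crossings of $p$ in $J$ is $O(H)$. For each $\xi$, divide them into as few *batches* of size at most $H$ as possible. The expected number of batches is $O(1)$.

Let $p$ choose $(\xi,\text{batch})$ according to a small constant times the product of the uniform and counting measures, and choose nothing with the remaining probability. Summed over all guides and windows, the chosen crossings satisfy
$$\text{expected total}\gtrapprox n\lambda H/\theta,\qquad \text{intensity at each }(q,t)=O(H/\theta).\tag{2}$$

Represent a crossing by the point $(t,q^\perp(t)-p^\perp(t))$ in a $\theta\times O(\theta^2)$ rectangle. For each dyadic $\Delta\in[W/\theta,\sqrt W]$, use a grid of $\Delta\times\Delta\theta$ boxes. A crossing is *crowded* if, for some $\Delta$, its box contains at least $H\Delta/\theta^2=M\rho\theta\sigma\Delta$ points of its batch.

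*The crowded case.* Suppose that crowded crossings account for at least half of the expected total. One value of $\Delta$ then accounts for $\gtrapprox n\lambda H/\theta$ of them. By (2), the corresponding pairs $(q,t)$ form a set $Z$ of measure $\gtrapprox n\lambda$.

If $q'$ belongs to the same box as $q$, then $|\varphi_{pq'}(t)-\xi|=O(\Delta\sigma)$ and $|q'^\perp(t)-q^\perp(t)|=O(\Delta\theta)$. This is the second alternative.

*The uncrowded case.* Otherwise, discard the crowded crossings. Draw a line whose slope is uniform in $[-\theta,\theta]$ and whose height at $t_J$ is independent and uniform in $[-C\theta^2,C\theta^2]$, with $C$ large. Points at vertical distance at most $W$ from the line are *candidates*. Each point is a candidate with probability $\asymp W/\theta^2$, and conditioning on this leaves the slope uniform.

Condition on one candidate. Another point at time separation comparable to $\Delta$ can be a candidate only if its height differs by $O(\Delta\theta)$. There are $O(H\Delta/\theta^2)$ such points, and each is a candidate with probability $O(W/(\Delta\theta))$. The smallest $\Delta$ also covers all shorter separations. For any fixed $C_1$, the expected number of other candidates within time $C_1\sqrt W$ is thus
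$$O(HW\theta^{-3}\log\lambda)=O(M\lambda^{\gamma/2}\log\lambda).$$

Retain candidates independently with probability $c/(M\lambda^{\gamma/2}\log\lambda)$, where $c$ is small. Designate a retained candidate if no other is retained within time $C_1\sqrt W$ of it. Each uncrowded crossing of the batch is designated with probability $\asymp\theta/(H\log\lambda)$. Together with (2), this gives (P1) and (P2).

The transverse offset is the random line. If $\ell=\theta^2$, use the longitudinal offset $\xi+\beta(t-t_J)$. If $\ell>\theta^2$, use longitudinal offset zero. In that case $\beta=0$, since otherwise $\kappa\theta^2\gtrapprox\rho\sigma\gtrapprox\lambda^\gamma$, which would force $\ell=\theta^2$. Replacing $\xi$ by zero shifts each crossing time by only $O(L/(\kappa\sigma))=o(W/\theta)$.

In both cases, each designated follower is missed by a transverse distance $O(W)$, at times separated by at least $C_1\sqrt W/2$. Smooth bumps with disjoint supports remove these errors. Their acceleration is at most $U-1$ when $C_1$ is large.

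*Verification of (P3).* This is trivial if $\theta\ge M$. Otherwise let $\bar\theta=\max\{1,\theta\}$ be the plan's window length. If $\pi(p,J,q)>0$, then $q$ has speed at least $100M$ relative to $p$ at some time in $J$, and it comes within $O(\bar\theta^2)$ of $p$ during $3J$. Over an interval of length $5M$, the relative velocity changes by at most $10M$. All such approaches in that interval therefore occur within time $O(\bar\theta^2/M)=O(\bar\theta)$ of one another. ∎

### E. From Crowding to Denser Grains

For a finite family $\mathbb T$ of tubes, let $\mathfrak d(\mathbb T)=\sup_P\sum_{T\subset P}|T|/|P|$, where $P$ ranges over convex sets and $|\cdot|$ denotes volume.

**Kakeya theorem** (Wang and Zahl [9, Theorem 1.2 and Corollary 1.10]). For every $\varepsilon>0$ there is $C$ such that the following holds for all small $\delta$. Let $\mathbb T$ be a family of essentially distinct tubes of length $1$ and radius $\delta$ in the unit ball of $\mathbb R^3$. If measurable sets $\mathcal Y(T)\subset T$, called *shadings*, satisfy $|\mathcal Y(T)|\ge\omega|T|$, then
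$$\Big|\bigcup_T\mathcal Y(T)\Big|\ge\delta^\varepsilon\omega^C\,\frac{\sum_T|T|}{\mathfrak d(\mathbb T)}.\tag{3}$$

For families of $\delta^{-O(1)}$ tubes, distinctness can be dropped. Group nearly identical tubes, pigeonhole the group sizes, and keep one tube from each group.

**Lemma 4.** Suppose that the second alternative of Lemma 3(b) holds and that $\rho\theta\gtrapprox\lambda^\gamma M^{-4/3}$. Then there is a $(\theta',\rho')$-system with
$$\rho'=\lambda^{-\gamma/8}\rho/\Delta,\qquad \theta'^2\ge c\,\Delta\theta .$$

*Proof.* Put $\varepsilon=\gamma/24$ and $\rho_1=M\rho/\Delta$. For $\Delta\theta\le a\le O(\theta^2)$, let $B_a$ be the centered rectangle of width $a$ and length $\max\{a,\Delta\sigma\}$, aligned with the grain under consideration.

For a set $Z$ of marked pairs in grains, form in each grain the union of the sets $\{t\}\times(q(t)+B_a)$ over its pairs $(q,t)\in Z$. Let $V_a(Z)$ be the sum of the volumes of these unions. Call $a$ *tight* if some $Z$ of measure $\gtrapprox n\lambda$ satisfies $V_a(Z)\lessapprox n\lambda/\rho_1$.

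The width $a=\Delta\theta$ is tight. Indeed, each point supplied by Lemma 3 has at least $\rho_1\operatorname{area}(B_a)$ members of its grain in a constant dilate of $B_a$ around it. At each time, take a maximal disjoint family of these dilates in each grain. There are at most $n/(\rho_1\operatorname{area}(B_a))$ in total, and their constant enlargements cover the unions.

*Extraction of bundles.* Let $a$ be tight, and choose a dyadic $\theta'\le\theta$ with $\theta'^2\asymp a$. Consider a grain and a subwindow $J'$ of length $\theta'$. On $J'$, each follower is within $O(a)$ of its tangent line. Thicken this line by a constant dilate of $B_a$ to obtain a tube, and shade the tube by that follower's contribution to $V_a(Z)$.

Discard the tubes whose shaded proportion is below a sufficiently small $\lambda^{-o(1)}$. This keeps at least half of $Z$.

In each grain and subwindow, repeat the following step as long as possible. If a convex set $P$ contains $k\ge1$ remaining tubes and
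$$k\theta'\ge\rho_1|P|/L_1,\tag{4}$$
remove those tubes as a *bundle*. The factor $L_1\lessapprox1$ is chosen below.

The leftover tubes have $\mathfrak d\le|T|\rho_1/(L_1\theta')$. Rescale the axes so that $J'$ has length one and $B_a$ becomes a square of side $\delta=\lambda^{-C}$, with $C$ large. The tubes become comparable to standard $\delta$-tubes, and ratios of volumes are unchanged.

By (3), the shadings of $k'$ leftover tubes therefore cover volume $\gtrapprox k'\theta'L_1/\rho_1$ in the original coordinates. Summing and using tightness gives $\sum k'\theta'\lessapprox n\lambda/L_1$, with a loss independent of $L_1$. For a sufficiently large $L_1\lessapprox1$, the bundles carry $Z$-measure $\gtrapprox n\lambda$.

*Shape of a bundle.* Replace $P$ by the convex hull of its tubes. By John's theorem, its section at the midpoint of $J'$ is comparable to a rectangle of width $a_P$ and length $b_P\ge a_P$. Convexity gives $|P|\ge c\theta'a_Pb_P$. The section contains a translate of $B_a$ and lies in a strip of width $O(\theta^2)$. Hence
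$$ca\le a_P\le O(\theta^2),\qquad b_P\ge c\Delta\sigma .$$

Use the frame moving with the axis of one tube of the bundle. The midpoint between a point of $P$ and the axis point at the mirror-image time lies in the middle section. So every section of $P$ lies in one $O(a_P)\times O(b_P)$ rectangle in this frame.

*Wide bundles.* Suppose that bundles with $a_P\ge a\lambda^\varepsilon$ carry at least half of the measure. A constant dilate of the rectangle of such a bundle contains both $B_a$ and a square of side $a\lambda^\varepsilon$. Thickening the bundle by $B_{a\lambda^\varepsilon}$ therefore gives volume $O(|P|)$. By (4), $\sum|P|\lessapprox n\lambda/\rho_1$, so $a\lambda^\varepsilon$ is tight. Restart with this width. Since $a_P=O(\theta^2)$, there are boundedly many restarts.

*Narrow bundles.* Eventually the bundles with $a_P<a\lambda^\varepsilon$ carry at least half of the measure. Divide each one into $O(\lambda^{2\varepsilon})$ classes according to initial transverse position, at mesh $\theta'^2$, and initial transverse velocity, at mesh $\theta'$. Each class is a grain of length $b\asymp b_P$.

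Discard the classes that carry less than $c\lambda^{-2\varepsilon}$ of their bundle's $Z$-measure, with $c$ small. The total mass remains $\gtrapprox n\lambda$. By (4), each remaining grain has mass $\gtrapprox\lambda^{-2\varepsilon}\rho_1\theta'^3b$. As $3\varepsilon=\gamma/8$, this exceeds $M\kappa'b\theta'$, where $\kappa'=\rho'\theta'^2$. Finally,
$$\kappa'\ge c\lambda^{-\gamma/8}\rho\theta,\qquad \kappa'b\ge c\lambda^{-\gamma/8}\rho\theta\sigma\Delta\ge c\lambda^{3\gamma/8}.$$
These bounds give the remaining conditions of Definition 2. ∎

### F. Completion of the Proof

By Lemma 1, no plan exists. By Lemma 3(a), every system then has $\theta\ge1$. For a system, write
$$\mu=[M],\qquad X=[\rho]-\gamma,\qquad Y=[\rho\theta]-\gamma,\qquad E=[\rho\sigma]-\gamma .$$
Thus $E\ge Y\ge X$. Also $X$ is bounded above, because a grain has at least $M\rho\theta^4$ members.

If $E\ge0$ and $Y\ge-4\mu/3$, then Lemmas 3 and 4 apply, and $[1/\Delta]\ge E/2+\gamma/4$. They produce a *successor* system with
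$$X'\ge X+\frac E2+\frac\gamma8,\qquad Y'\ge\frac{X+Y}2+\frac E4.\tag{5}$$
We show that successors can be formed indefinitely, which contradicts the bound on $X$. Define
$$\begin{aligned}
\mathcal A&=\{X\ge-2\mu,\ \ Y\ge-5\mu/4,\ \ X+2Y\ge-4\mu\},\\
\mathcal B&=\{X\ge-2\mu,\ \ 2X+Y\ge-4\mu\}.
\end{aligned}$$

*Reaching $\mathcal A$.* Start from (1). While $Y\ge0$, we may apply (5) with $E\ge Y$. This gives the following lower bounds.

| Step | Available when | $X\ge$ | $Y\ge$ |
|---|---|---|---|
| 0 | always | $-\frac25-\mu$ | $\frac35-\mu$ |
| 1 | $\mu\le\frac35$ | $-\frac1{10}-\frac32\mu$ | $\frac14-\frac54\mu$ |
| 2 | $\mu\le\frac15$ | $\frac1{40}-\frac{17}8\mu$ | $\frac{11}{80}-\frac{27}{16}\mu$ |

Use step 0 if $\mu\ge2/5$, step 1 if $1/5\le\mu<2/5$, and step 2 otherwise. In each case $X\ge-2\mu$ and $Y\ge-\mu$, so the system lies in $\mathcal A$.

*Remaining in $\mathcal A\cup\mathcal B$.* Every system in this union has $Y\ge-4\mu/3$, since $Y\ge X$. There are three cases.

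1. Suppose $\theta\ge M$. Then $Y\ge X+\mu\ge-\mu$. Lemma 2(a) gives $E\ge3X+6\mu-Y\ge-Y$, so $E\ge|Y|$. By (5),
$$X'+2Y'\ge2X+Y+E\ge-4\mu,\qquad Y'\ge X/2+Y/4\ge-5\mu/4 .$$
The successor lies in $\mathcal A$.

2. Suppose $\theta<M$ and the system lies in $\mathcal B$. Lemma 2(c) gives $E\ge Y+X/2+2\mu\ge(Y-X)/2\ge0$. By (5),
$$2X'+Y'\ge2X+Y-(Y-X)/2+5E/4\ge-4\mu .$$
The successor lies in $\mathcal B$.

3. Suppose $\theta<M$ and the system lies in $\mathcal A\setminus\mathcal B$. Then $[\kappa\theta M]\ge3Y-2X+\mu>4Y+5\mu\ge0$. Lemma 2(b) gives $E\ge2Y+3\mu\ge0$. Since $X+Y\ge-3\mu$ on $\mathcal A$,
$$X'\ge X+Y+3\mu/2\ge-3\mu/2,\qquad Y'\ge X/2+Y+3\mu/4\ge-5\mu/4 .$$
The successor lies in $\mathcal A$.

Each step increases $X$ by at least $\gamma/8$, so a contradiction is reached after finitely many steps. This proves Theorem 1. ∎

## IV. Controller Synthesis With Guaranteed Feasibility

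Divide time into slots of length $T_0$. Let class $j\ge0$ consist of the followers with $2^j\le i<2^{j+1}$, and let $P_j$ be the least power of two that is at least $(j+2)^2$. Since $\sum_j1/P_j<1$, we can greedily assign to the classes disjoint arithmetic progressions of slots, with periods $P_j$.

**Algorithm 1.** The leader waits at the origin in unassigned slots. In each slot of class $j$:

1. If no member of the class is pending, start a new *round* by declaring all members pending.
2. Predict the estimates of the pending followers, assuming no resets.
3. Fly a sortie that comes within $\eta$ of as many of these predictions as possible. Select one visit time for each such follower and remove it from the pending set.
4. Switch on the channel of follower $i$ only at its selected visit, and only if at least $\tau_i/2$ has elapsed since its last reset.

**Theorem 2.** For every $U>1$ and $\varepsilon>0$ there is $C$, independent of $Q$, with the following property. If Assumption 1 holds and
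$$\tau_i\ge C\,i^{\varepsilon}\,\Psi(i,\eta)\qquad\text{for all }i,\tag{6}$$
then Algorithm 1 enforces $\phi$ for all admissible disturbances. Consecutive resets of follower $i$ are between $\tau_i/2$ and $\tau_i$ apart. Moreover, $\|e_{1,i}\|\le V_{\rm T}$ and $\limsup_{t\to\infty}\|x_i-r_i\|\le V_{\rm T}+b_i$.

*Proof.* First consider $n$ regular trajectories. Repeated use of Theorem 1 meets all of them in $O(n^{13/18+\varepsilon/2})$ sorties.

Alternatively, let a sortie sweep the first coordinate from $-1$ to $1$ while holding the second at a uniformly random value in $[-1,1]$. For each trajectory, the first coordinates agree at some time that does not depend on this value. The sortie therefore comes within $\eta$ of it with probability at least $\eta/2$. Hence $O(\eta^{-1}\log 2n)$ sorties also suffice.

Consequently, while the predictions are regular, a round of the class of follower $i$ lasts $O(i^\varepsilon\Psi(i,\eta))$. For large $C$ this is at most $\tau_i/4$. If a reset occurs at time $t$, then $[t+\tau_i/2,t+\tau_i]$ contains a complete round, so the channel is next switched on in this interval. At that visit $\|y_0-x_i\|\le\eta+V_{\rm T}\le R$, and the service succeeds. No follower is reset earlier in a sortie than its own visit, so the predictions used are exact.

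At consecutive resets $t<t'$,
$$\|e_{2,i}(t')\|\le e^{-k_i\tau_i/2}\|e_{2,i}(t)\|+V_{\rm T}.$$
Thus $\|e_{2,i}\|\le\bar e_i$, and Assumption 1 keeps the predictions regular. Induction over the slots proves the claims for all time. The same recursion gives $\limsup\|e_{2,i}\|\le b_i$. The last two conjuncts of $\phi$ hold by the definition of a sortie. ∎

**Remark 1.** If $r_i\to x_{\rm g}$ and $V_{\rm T}+b_i<R_{\rm g}$, then follower $i$ eventually remains in the goal region of radius $R_{\rm g}$ around $x_{\rm g}$. The minimum dwell time is enforced here by the channel, whereas [1] imposes it on the leader's position.

## V. A Worst-Case Scenario

**Theorem 3.** Fix $U$ and $D$. There are $c,C>0$ such that, for every $Q\ge1$ and $R\in[0,1/4]$, there are $Q$ periodic references with $\|r_i\|,\|\ddot r_i\|\le1/2$ for which every leader trajectory needs time at least
$$c\,\Psi(Q,R)/\log^C(2\Psi(Q,R))$$
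to come within $R$ of all of them.

*Proof.* Let $\nu=\lfloor\Psi(Q,R)^{1/13}\rfloor$. For bounded $\nu$, references at rest at distance $1/2$ from the origin suffice. Let $\nu$ be large. In this proof, $\lessapprox$ hides a fixed power of $\log\nu$.

Multiply times by $\nu^5$ and lengths by $\nu^{10}$. The radius becomes at most $\nu^{-3}$. The leader's speed is $O(\nu^5)$, because it starts at rest and stays in $D$.

*Construction.* A random *oscillation of scale $\theta$* is $a\cos(t/\theta)+b\sin(t/\theta)$, with $a,b$ independent and uniform in the disc of radius $\theta^2/10$. Choose independently:

- $\nu^{11}$ *cluster centers*, each an oscillation of scale $\nu^5$;
- $\nu^6$ *sites* per cluster, each equal to the center plus an oscillation of scale $\nu^2$;
- $\nu$ references per site, at constant offsets uniform in a centered square of side $\nu^{-2}$.

This gives $\nu^{18}\le Q$ references, with common period $2\pi\nu^5$ and the required bounds. Duplicate some of them to reach $Q$.

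At a fixed time, the position and velocity of an oscillation have joint density $O(\theta^{-6})$, and its speed is $O(\theta)$. Fix a constant-velocity motion, an interval of length $d$, and $s\ge d$. The probability of coming within $O(d^2)$ of that motion during the interval, at relative speed $O(s)$, is
$$O\big(d^3s\min\{s,\theta\}^2\theta^{-6}\big).\tag{7}$$
Indeed, for each possible initial velocity, the initial position must lie in an $O(sd)\times O(d^2)$ rectangle. The same bound holds for a site, conditionally on its center.

On an interval of length $d$, the leader is within $O(d^2)$ in position and $O(d)$ in velocity of a constant-velocity motion. Apply Chernoff's bound and (7), with a union bound over a net of polynomial size in the starting times, motions and lines. We obtain a configuration for which the following hold for every leader trajectory.

1. In time $\nu^2$, it comes within $O(\nu^4)$ of $\lessapprox1+s/\nu^3$ centers at relative speed $O(s)$, for each $s\ge\nu^2$.
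2. In time $1/\nu$, it comes within $O(\nu^{-2})$ of $\lessapprox1$ sites of any one cluster.
3. In time $1$, it comes within $O(1)$ of $\lessapprox s/\nu^2$ sites of any one cluster at relative speed $O(s)$, for each $s\ge\nu^2$.
4. In time $\nu$, it comes within $O(\nu^2)$ of $\lessapprox1$ sites of any one cluster at relative speed $O(\nu)$.
5. Every line is within $O(\nu^{-3})$ of $\lessapprox1$ of the offsets of any one site.

*Counting encounters.* Fix an interval of length $\nu^2$ and divide it into unit intervals. An *encounter* is a site together with a unit interval in which the leader comes within $2\nu^{-2}$ of it.

Group the clusters that the leader approaches by dyadic relative speed $s\in[\nu^2,O(\nu^5)]$, placing all speeds $O(\nu^2)$ in the lowest group. The leader's approach to such a cluster is contained in an interval of length $O(\nu^4/s)$.

For $s\ge\nu^3$, properties 1 and 2 give $\lessapprox(s/\nu^3)(\nu^5/s)=\nu^2$ encounters. For $s<\nu^3$, properties 1 and 3 give $\lessapprox(\nu^4/s)(s/\nu^2)=\nu^2$ encounters.

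*Counting references.* In an encounter with speed at least $\nu$ relative to the site, the leader passes the site in time $O(\nu^{-3})$. Its relative path is then within $O(\nu^{-6})$ of a line. By property 5, it reaches $\lessapprox1$ references.

Slower encounters involve $\lessapprox1$ clusters, by property 1. By property 4 they involve $\lessapprox\nu$ sites, and hence $\lessapprox\nu^2$ references.

The leader therefore reaches $\lessapprox\nu^2$ references in time $\nu^2$. Reaching all of them takes time $\gtrapprox\nu^{18}$, which is $\gtrapprox\nu^{13}$ in the original units. ∎

**Corollary 1.** Fix $U>1$ and a sufficiently large disc $D$, and let $R\in[0,1/4]$.

(a) The worst-case time to come within $R$ of $Q$ regular trajectories is $Q^{o(1)}\min\{Q^{13/18},1/R\}$, uniformly in $R$.

(b) For every $\varepsilon>0$ there is $c>0$ such that, if $\tau_i<c\,i^{-\varepsilon}\Psi(i,R)$ for some $i$, then there are references with $\|r_j\|,\|\ddot r_j\|\le1/2$ for which no leader controller enforces $\phi$.

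*Proof.* Part (a) follows from Theorem 3 and the first two paragraphs of the proof of Theorem 2. For (b), apply Theorem 3 to the first $i$ followers, with zero disturbances and $x_j(0)=r_j(0)$. They follow their references exactly, and $\phi$ requires all of them to be serviced by time $\tau_i$. ∎

When $\eta\ge R/2$ or $R\le Q^{-13/18}$, condition (6) and part (b) match up to constants and the factors $i^{\pm\varepsilon}$.

## VI. Conclusion

For a planar double-integrator leader with a strict acceleration advantage, the worst-case exponent for servicing predictable moving followers is $13/18$. In this setting, the feasibility hypothesis of [1] can be replaced by the explicit condition (6), using Algorithm 1 as the controller.

The results are in continuous time, and we do not claim an efficient method for computing the sorties. The lower bound uses references that keep moving, so it does not show that (6) is necessary for a common constant reference. Higher dimensions and higher-order leaders, including the linearized quadrotor of [1], are not covered.
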